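# The price of resampling in random-walk conditional sequential Monte Carlo

Claude

*Autonomous unpublished manuscript*

**Abstract.** The iterated random-walk conditional sequential Monte Carlo (i-RW-CSMC) algorithm of Finke and Thiery (2023) samples $T$ latent states of dimension $D$ by scattering $N$ particles around the current path. Resampling makes its iterations $N$ times cheaper than those of the random-walk embedded hidden Markov model (RW-EHMM) algorithm, which uses the same particles. We first prove that this saving can be lost entirely, and that adding particles can slow the chain down. In the linear-Gaussian benchmark of Finke and Thiery, for almost every sufficiently long data set and $N\le e^{D/20}$, the optimally tuned relaxation time is of exact order $ND/\log(N+1)$ for i-RW-CSMC with backward sampling, against $D/\log(N+1)$ for RW-EHMM. We then show that a gradient-free change to the resampling weights removes the factor $N$ at linear cost. The upper bounds follow from spectral-gap estimates that are uniform in $T$ and need only bounded Hessians and a Poincaré inequality. The same mechanism disproves the part of Finke and Thiery's stability conjecture in which $N$ is proportional to $T$.

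## 1. Introduction

### 1.1. Summary

This work studies how the number of particles affects local conditional sequential Monte Carlo (CSMC) methods for smoothing in state-space models. Finke and Thiery (2023), hereafter FT, introduced two such methods. Both place $N$ Gaussian perturbations around each of the $T$ states of the current path. The RW-EHMM algorithm then samples exactly among the $(N+1)^T$ resulting paths, at cost $O(N^2T)$. The i-RW-CSMC algorithm replaces this step by resampling and backward sampling, at cost $O(NT)$. The two kernels coincide if the model factorises over time. FT view the second as a perturbation of the first, and suggest choosing $N$ according to the parallel hardware at hand.

We ask whether this is safe. *Can more particles make the i-RW-CSMC chain converge more slowly per iteration, and if so, by how much?*

They can, by a factor that is almost linear in $N$. Resampling at time $t-1$ favours particles that fit the past. If the future pulls in the opposite direction, all new particles at time $t$ inherit the worst available ancestor. The state at time $t$ can then move only if the reference particle wins the resampling step, which has probability $1/(N+1)$. We show that no choice of step sizes avoids this loss, that it is sharp, and that looking ahead to the centre of the next particle cloud removes it. Table 1 summarises the results.

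**Table 1.** Exact orders in the benchmark model of Section 2.1, for $N\le e^{D/20}$, almost all data generated by the model and all sufficiently large $T$. The implied constants are universal.

| Algorithm | Density evaluations per iteration | Optimally tuned relaxation time |
|---|---|---|
| RW-EHMM | $N^2T$ | $D/\log(N+1)$ |
| i-RW-CSMC with backward sampling | $NT$ | $ND/\log(N+1)$ |
| Look-ahead (Section 4) | $NT$ | $D/\log(N+1)$ |

### 1.2. Related work

FT obtain limits of acceptance rates and jumping distances as $D\to\infty$ for product models. For the standard CSMC algorithm (Andrieu, Doucet and Holenstein, 2010), convergence rates are available under bounded potentials or strong mixing, and they improve with $N$ (Andrieu, Lee and Vihola, 2018; Karjalainen et al., 2023). Those arguments establish uniform ergodicity and do not cover random-walk proposals on $\mathbb R^D$.

For $T=1$ and strongly log-concave targets, Pozza and Zanella (2024) bound the spectral gap of multi-proposal random walks by a multiple of $(\log N+\log D)^2/D$. Our Lemma B.1 starts from their observation that $N$ proposals multiply the transition density by at most $N$. Multiple-try Metropolis can deteriorate in the tails as the number of tries grows (Martino and Louzada, 2017; Gagnon, Maire and Zanella, 2023). The effect found here is different, since it is caused by resampling and is absent if $T=1$.

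Spectral gaps for single-proposal random walks were obtained by Andrieu et al. (2024), under a Poincaré inequality by Andrieu and Power (2026), and within Gibbs samplers by Secchi and Zanella (2025). Our Lemma C.1 combines tools from Andrieu et al. (2024), Ascolani, Lavenant and Zanella (2024) and Chen et al. (2022). The passage from single-site updates to a whole sweep is modelled on the detectability lemma for products of projections (Anshu, Arad and Vidick, 2016).

The look-ahead weights apply the auxiliary particle filter of Pitt and Shephard (1999) within the auxiliary-variable formulation of Corenflos and Särkkä (2023). Information about the future also enters CSMC through replicas in Shestopaloff and Doucet (2019), and through gradients or Gaussian twisting in Corenflos and Finke (2024). Our contribution here is the proof that one step of look-ahead gains a factor $N$.

### 1.3. Contributions and structure

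Section 2 recalls the algorithms. Section 3 bounds relaxation times from below.

- Proposition 3.2 proves the loss of a factor $N$ for all step sizes simultaneously.
- Proposition 3.3 shows that the relaxation time can diverge as $N\to\infty$ even if $T=2$, for every data set.
- Proposition 3.4 and Corollary 3.5 disprove the part of FT's Conjecture 4.10 in which $N\propto T$.

Section 4 introduces the look-ahead algorithm.

- Propositions 4.1 and 4.2 bound the three spectral gaps from below, without product structure or log-concavity.
- Corollary 4.3 completes Table 1.

The proofs are in the appendices.

### 1.4. Notation and conventions

We write $[N]_0:=\{0,\dots,N\}$ and $\Lambda:=\log(N+1)$. The letters $c,C$ denote positive universal constants whose values may change. The Euclidean norm is $|\cdot|$, the $L^2$ norm is $\|\cdot\|_2$, and $x_{-t}$ is $x_{1:T}$ without its $t$th entry. For a $\pi$-invariant kernel $P$, let $\|P\|$ be its operator norm on the centred functions in $L^2(\pi)$. Define
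$$\operatorname{gap}(P):=1-\|P\|,\qquad \tau(P):=\inf\{k\ge1:\|P^k\|\le1/2\}.$$
We call $\tau(P)$ the *relaxation time*. It satisfies $\tau(P)\le2/\operatorname{gap}(P)$. Reversibility is not assumed.

## 2. Existing methodology: the RW-EHMM and i-RW-CSMC algorithms

### 2.1. Feynman–Kac model

Given positive transition densities $m_t$ and positive potentials $G_t$ on $\mathbb R^D$, the target density is
$$\pi(x_{1:T})\propto\prod_{t=1}^TQ_t(x_{t-1},x_t),\qquad Q_t(x,x'):=m_t(x,x')G_t(x'),$$
with $x_0:=0$. We set $F_t:=\log Q_t$.

**Example (benchmark model).** The model of FT's Section 5 is a Gaussian random walk observed in Gaussian noise:
$$F_t(x_{t-1},x_t)=-\tfrac12|x_t-x_{t-1}|^2-\tfrac12|y_t-x_t|^2+\text{const}.$$
The precision matrix of $\pi$ dominates the identity and has diagonal entries at most $3$. Hence the time-$t$ marginal $\pi_t$ is an isotropic Gaussian with variance in $[1/3,1]$. Denote its mean by $\mu_t$, and put $\delta_t:=\mu_t-\mu_{t-1}$, with $\mu_0:=0$ and $\delta_{T+1}:=0$. The equation $\nabla\log\pi(\mu)=0$ reads
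$$y_t-\mu_t=\delta_t-\delta_{t+1}.\tag{1}$$
Consequently, if $F_t^0$ denotes $F_t$ for zero data and $x=\mu+e$,
$$F_t(x_{t-1},x_t)=F_t^0(e_{t-1},e_t)+\langle\delta_t,e_{t-1}\rangle-\langle\delta_{t+1},e_t\rangle+\text{const}.\tag{2}$$

### 2.2. Description of the algorithms

Fix scale factors $\ell_t>0$ and put $\sigma_t^2:=\ell_t/(2D)$. A *cloud around $x_t$* (Tjelmeland, 2004) is a triple $(J_t,U_t,Z_t)$ generated as follows. Draw $J_t$ uniformly from $[N]_0$ and a centre $U_t\sim\mathrm N(x_t,\sigma_t^2I)$. Set $Z_t^{J_t}:=x_t$, and draw the other $N$ particles independently from $\mathrm N(U_t,\sigma_t^2I)$.

Given weights $w_t^n$, with $w_1^n:=Q_1(x_0,Z_1^n)$, define the backward probabilities
$$B_t(n\mid x)\propto w_t^nQ_{t+1}(Z_t^n,x).$$

**Algorithm 1 (RW-EHMM).** Given $X=x_{1:T}$:

1. Draw independent clouds around $x_1,\dots,x_T$.
2. For $t\ge2$, set $w_t^n:=\sum_aw_{t-1}^aQ_t(Z_{t-1}^a,Z_t^n)$.
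3. Draw $K_T$ with probabilities proportional to $w_T^n$. For $t=T-1,\dots,1$, draw $K_t\sim B_t(\cdot\mid Z_{t+1}^{K_{t+1}})$. Return $X':=(Z_1^{K_1},\dots,Z_T^{K_T})$.

This selects each path with probability proportional to its density under $\pi$ (Neal, 2003). For later use, we state the second algorithm with positive *guide functions* $\psi_t$.

**Algorithm 2.** Replace Step 2 by the following, for $t=2,\dots,T$. Set $A_{t-1}^{J_t}:=J_{t-1}$. For $n\ne J_t$, draw $A_{t-1}^n$ independently from
$$R_{t-1}(a)\propto w_{t-1}^a\psi_t(Z_{t-1}^a,U_t).$$
For every $n$, with $a=A_{t-1}^n$, set $w_t^n:=Q_t(Z_{t-1}^a,Z_t^n)/\psi_t(Z_{t-1}^a,U_t)$.

The choice $\psi_t\equiv1$ is FT's i-RW-CSMC algorithm with backward sampling (Whiteley, 2010). We denote its kernel by $P_{\rm CSMC}$, and that of Algorithm 1 by $P_{\rm EHMM}$.

### 2.3. Induced $\pi$-invariant Markov kernels

Let $Y_t$ collect $U_{1:t}$, $Z_{1:t}$ and, in Algorithm 2, $A_{1:t-1}$. It does not contain $J_{1:T}$. The next proposition (proved in Appendix A) is the familiar duality between backward sampling and ancestor sampling (Lindsten, Jordan and Schön, 2014; FT, proof of Proposition 4.3), extended to guides.

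**Proposition 2.1.** *Let $X\sim\pi$ in either algorithm. Then $X'\sim\pi$, and given $X'=x$ the pairs $(Y_t,K_t)$ can be generated forwards in time as follows.*

1. *$(K_t,U_t,Z_t)$ is a cloud around $x_t$, independent of the past.*
2. *In Algorithm 2, the ancestors are then drawn independently, with $A_{t-1}^{K_t}\sim B_{t-1}(\cdot\mid x_t)$ and $A_{t-1}^n\sim R_{t-1}$ for $n\ne K_t$.*

**Remark 2.2.** The relaxation time $\tau(P_{\rm EHMM})$ is non-increasing in $N$. Indeed, the kernel is self-adjoint and positive, with Dirichlet form $\mathbb E\operatorname{var}(f(X)\mid Y_T)$. Revealing a uniformly chosen index other than $J_t$ at each time can only reduce this quantity, and turns it into the form for $N-1$.

## 3. Slow-down caused by resampling

Throughout this section we consider the benchmark model. The proofs are in Appendix B.

### 3.1. Loss of a factor $N$

We begin with a bound shared by all the algorithms.

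**Proposition 3.1 (speed limit).** *For any $T,N,D$, data, scale factors and guides, Algorithms 1 and 2 have relaxation time at least $D/(120\Lambda)$.*

The linear terms in (2) cancel when summed over $t$. They therefore do not affect the RW-EHMM algorithm. They do affect the resampling weights, and this leads to our first main result.

**Proposition 3.2 (slow-down).** *For any $N,D\ge1$ there is $M<\infty$ with the following property. If $|\delta_{t-1}|\le1$ and $|\delta_t|\ge M$ for some $3\le t<T$, then*
$$\inf_{\ell_{1:T}}\tau(P_{\rm CSMC})\ge\frac{(N+1)D}{120\log(N+1)}.$$
*If $(y_t)_{t\ge1}$ is generated by the model, then almost surely the condition holds for all sufficiently large $T$.*

The infimum includes scale factors that depend on both time and data.

### 3.2. Breakdown as $N\to\infty$

The tails of $\pi$ can play the part of a large increment $\delta_t$. Neither a long horizon nor unusual data is then needed.

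**Proposition 3.3.** *Let $T=2$ and $4\ell_1>25\ell_2$. For any $D$ and any data, $\tau(P_{\rm CSMC})\to\infty$ as $N\to\infty$.*

### 3.3. Acceptance rates in high dimensions

Suppose that all $D$ coordinates share the same data, as in FT's product regime, and regard $y_t$ and $\delta_t$ as scalars. Let $\bar\alpha_T^N(t)$ be the limit as $D\to\infty$ of the stationary probability that i-RW-CSMC changes the state at time $t$ (FT, Corollary 4.6). Here we also consider the algorithm without backward sampling, which sets $K_t:=A_t^{K_{t+1}}$. An increment of order $\sqrt{\log N}$ already causes polynomial decay.

**Proposition 3.4.** *Let $\ell_t\equiv\ell$ and $3\le t<T$. Suppose that $\delta_{t-1}=\delta_{t+1}=0$ and $\ell\delta_t^2\ge256\Lambda$. If $N$ exceeds a threshold depending only on $\ell$, then, with or without backward sampling,*
$$\bar\alpha_T^N(t)\le4(N+1)^{-1/4}.$$

For models that factorise over time, FT prove that taking $N$ proportional to $T$ bounds these rates away from zero without backward sampling. Their Conjecture 4.10 states that factorisation is unnecessary. The benchmark satisfies all the other hypotheses of their result for any data, because its log-densities are quadratic and $-\partial_t^2\log\pi\le3$.

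**Corollary 3.5.** *There is a data sequence such that, for all $\ell,\gamma>0$, with $\ell_t\equiv\ell$ and $N=\lceil\gamma T\rceil$, we have $\inf_T\min_{t\le T}\bar\alpha_T^N(t)=0$, with or without backward sampling.*

This does not contradict the other part of the conjecture, which concerns backward sampling with fixed $N$.

## 4. Proposed methodology: the look-ahead algorithm

### 4.1. Description of the algorithm

The *look-ahead algorithm* is Algorithm 2 with $\psi_t:=m_t$, so that
$$R_{t-1}(a)=B_{t-1}(a\mid U_t)\propto w_{t-1}^a\,m_t(Z_{t-1}^a,U_t).$$
It needs $N+1$ extra evaluations of $m_t$ per time step and no gradients. Its kernel $P_{\rm LA}$ is $\pi$-invariant by Proposition 2.1. In the benchmark, the linear terms of (2) cancel from all of its selection probabilities.

### 4.2. Stability in the dimension and the time horizon

We return to general models and make the following assumptions.

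**H1** Each $F_t$ is twice continuously differentiable, with Hessian bounded by $L$ in operator norm.

**H2** There is $\lambda>0$ such that $\lambda\operatorname{var}_\pi(f)\le\pi(|\nabla f|^2)$ for all smooth $f\in L^2(\pi)$.

**H3** The tuning parameters satisfy $\ell_t\equiv\ell$, $\;20L\ell\le\log(N+1)$ and $20\log N\le D$.

Unequal scale factors can be reduced to equal ones by rescaling the states. The benchmark satisfies H1 and H2 with $L=3$ and $\lambda=1$, for all $T$ and all data. The following two propositions are proved in Appendix C.

**Proposition 4.1 (no loss with look-ahead).** *Under H1–H3, for every $T$,*
$$\min\{\operatorname{gap}(P_{\rm LA}),\operatorname{gap}(P_{\rm EHMM})\}\ge c\,\frac{\lambda\ell}{D}.$$

**Proposition 4.2 (maximal loss without look-ahead).** *Under H1–H3, for every $T$,*
$$\operatorname{gap}(P_{\rm CSMC})\ge c\,e^{-48L\ell}\,\frac{\lambda\ell}{ND}.$$
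*In the benchmark model, the exponential factor can be omitted.*

### 4.3. Optimal relaxation times

Take $\ell=\Lambda/60$ and combine these bounds with Propositions 3.1 and 3.2.

**Corollary 4.3.** *In the benchmark model, let $N\le e^{D/20}$. For all $T$ and all data,*
$$\inf_{\ell_{1:T}}\tau(P_{\rm EHMM})\asymp\inf_{\ell_{1:T}}\tau(P_{\rm LA})\asymp\frac D{\log(N+1)}.$$
*For almost all data generated by the model and all sufficiently large $T$,*
$$\inf_{\ell_{1:T}}\tau(P_{\rm CSMC})\asymp\frac{ND}{\log(N+1)}.$$

## 5. Conclusion

**Practical implications.** On long series from the benchmark, i-RW-CSMC and RW-EHMM need the same order of total work per relaxation time. Even if additional particles were free, they would lengthen the relaxation time of i-RW-CSMC. With look-ahead they shorten it by a factor of order $\log(N+1)$, which no guide can improve.

**Limitations.** The relaxation time measures the slowest function, and the slow function in Proposition 3.2 is localised at one time point. For correctly specified data with independent coordinates, the horizon needed to produce such a point can be extremely long. Level shifts shared by many coordinates, as in Proposition 3.4, are the more plausible source in practice. We treat only multinomial resampling and have not optimised the constants.

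## Appendix A: Details for Section 2

**Proof of Proposition 2.1.** Let $\varphi_t$ be the density of $\mathrm N(0,\sigma_t^2I)$ and put $\Phi:=(N+1)^{-T}\prod_{t,n}\varphi_t(z_t^n-u_t)$. Write $x'_t:=z_t^{k_t}$.

In Algorithm 1, $Y_T$ has density $\Phi\sum_j\pi(z_1^{j_1},\dots,z_T^{j_T})$. Thus $(Y_T,K_{1:T})$ has density $\Phi\pi(x')$, as claimed.

In Algorithm 2, let $C_t$ and $S_t$ be the normalising sums of $R_{t-1}$ and $B_{t-1}(\cdot\mid x'_t)$. Put $\Gamma:=\Phi\prod_{t\ge2}\prod_nR_{t-1}(a_{t-1}^n)$. Along the reference lineage,
$$\frac{Q_t(z_{t-1}^{j_{t-1}},z_t^{j_t})}{R_{t-1}(j_{t-1})}=C_t\frac{w_t^{j_t}}{w_{t-1}^{j_{t-1}}}.$$
Telescoping and summing over $j_T$ shows that $Y_T$ has density proportional to $\Gamma\,(\sum_nw_T^n)\prod_{t\ge2}C_t$. After multiplication by the selection probabilities of Step 3, $(Y_T,K_{1:T})$ has density proportional to
$$\pi(x')\,\Gamma\prod_{t\ge2}w_t^{k_t}C_t/S_t.$$
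For $a=a_{t-1}^{k_t}$ we have $R_{t-1}(a)\,w_t^{k_t}C_t/S_t=B_{t-1}(a\mid x_t')$. This is the asserted law. ∎

## Appendix B: Details for Section 3

### B.1. Proof of Proposition 3.1

Let $X\sim\pi$, fix $t$, and put $\Delta:=X_t'-X_t$.

**Lemma B.1.** *Let $E$ be an event independent of $(X,J_t,U_t,Z_t)$, with probability $\vartheta\ge1/(N+1)$. Then*
$$\|\Delta1_E\|_2^2\le24\vartheta\Lambda,\qquad\|\mathbb E[\Delta1_E\mid X]\|_2\le12\vartheta\Lambda/\sqrt D.$$
*Moreover, with $\xi\sim\mathrm N(0,2\sigma_t^2I)$,*
$$\|\Delta\|_2^2\le N\,\mathbb E\big[|\xi|^2e^{-|\xi|^2/8}\big].\tag{3}$$

*Proof.* Let $q$ be the density of $\xi$. On $E\cap\{\Delta\neq0\}$, a union bound over the new particles shows that $(X_t,X_t')$ has density at most $N\vartheta\,\pi_t(x)q(x'-x)$. By Proposition 2.1, the same argument in reverse gives the bound $N\pi_t(x')q(x'-x)$. Take the geometric mean and use
$$\int\sqrt{\pi_t(x)\pi_t(x+h)}\,dx\le e^{-|h|^2/8}.$$
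On this event, $\Delta$ therefore has density at most $N\sqrt\vartheta\,q(h)e^{-|h|^2/8}$. The case $\vartheta=1$ gives (3). The function $v\mapsto ve^{-v/8}$ decreases for $v\ge r:=12\Lambda>8$, so
$$\|\Delta1_E\|_2^2\le r\vartheta+N\sqrt\vartheta\,r(N+1)^{-3/2}\le2r\vartheta.$$

Now fix a unit vector $\theta$. Given $X$, the direction $\omega_n$ from $X_t$ to each new particle is uniform on the sphere. Jensen's inequality, applied to the squared radius of a standard Gaussian vector, gives $\mathbb E\exp(D\langle\theta,\omega_n\rangle^2/4)\le\sqrt2$. Hence
$$\mathbb E\big[1_E\max_n\langle\theta,\omega_n\rangle^2\,\big|\,X\big]\le4\vartheta\log(\sqrt2N)/D\le6\vartheta\Lambda/D.$$
By Cauchy–Schwarz,
$$\langle\theta,\mathbb E[\Delta1_E\mid X]\rangle^2\le(6\vartheta\Lambda/D)\,\mathbb E[|\Delta|^21_E\mid X].$$
Maximise over $\theta$ and take expectations. ∎

Let $(X[k])_{k\ge0}$ be the stationary chain. Applying the operator norm to each centred coordinate gives
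$$\|P^k\|\le\tfrac12\quad\Longrightarrow\quad\|X_s[k]-X_s[0]\|_2\ge\sqrt{D/3}>0.57\sqrt D\quad\text{for all }s.\tag{4}$$
On the other hand, split each increment $\Delta1_E$ into its conditional mean and a martingale difference. For $k\le D/(120\vartheta\Lambda)$, Lemma B.1 gives
$$\begin{aligned}\|X_t[k]-X_t[0]\|_2&\le\sqrt{24k\vartheta\Lambda}+12k\vartheta\Lambda/\sqrt D+k\|\Delta1_{E^c}\|_2\\&\le0.55\sqrt D+k\|\Delta1_{E^c}\|_2.\end{aligned}\tag{5}$$
Taking $E$ to be the whole sample space proves Proposition 3.1. ∎

### B.2. Proof of Proposition 3.2

Let $k:=\lfloor(N+1)D/(120\Lambda)\rfloor$. We may assume that $k\ge1$, and must show that $\|P_{\rm CSMC}^k\|>1/2$.

*Extreme scale factors.* The right-hand side of (3) tends to zero as $\ell_t\to0$ and as $\ell_t\to\infty$. By (4) and the triangle inequality, there is a compact interval in $(0,\infty)$, depending only on $N$ and $D$, such that the claim holds if any $\ell_s$ lies outside it. Assume from now on that all $\ell_s$ lie inside it.

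*Remaining scale factors.* Put $\kappa:=\sigma_{t-1}|\delta_t|$ and
$$\zeta^n:=-\langle\delta_t,Z_{t-1}^n-U_{t-1}\rangle/\kappa,\qquad n\in[N]_0.$$
These variables are independent standard Gaussians, independent of $X$, $J_{t-1}$ and the other clouds. Let $n^*$ be their maximiser, and let $\Gamma>0$ be the difference between the two largest. The event $E:=\{n^*=J_{t-1}\}$ satisfies the conditions of Lemma B.1 with $\vartheta=1/(N+1)$.

Let $\Xi$ be the largest of the norms $|Z_s^n-\mu_s|$ for $t-2\le s\le t+1$. Its moments are bounded in terms of $N$ and $D$. By (2) and $|\delta_{t-1}|\le1$, the following hold up to terms not depending on $n$ and errors of size $C(1+\Xi^2)$:

- the resampling log-weight of particle $n$ at time $t-1$ is $\kappa\zeta^n$;
- the backward log-weight of particle $n$ at time $t$ is $-\kappa\zeta^{A_{t-1}^n}$.

By the first statement, all new particles choose the ancestor $n^*$, except with conditional probability $N^2e^{C(1+\Xi^2)-\kappa\Gamma}$. If they do and $E$ fails, the second statement shows that $K_t\ne J_t$ has conditional probability at most $Ne^{C(1+\Xi^2)-\kappa\Gamma}$. Therefore
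$$\mathbb P(\Delta\ne0,E^c)\le\mathbb E\big[1\wedge2N^2e^{C(1+\Xi^2)-\kappa\Gamma}\big].$$
This tends to zero as $|\delta_t|\to\infty$, at a rate depending only on $N$ and $D$. Since $|\Delta|\le2\Xi$, so does $\|\Delta1_{E^c}\|_2$. Choose $M$ so that $k\|\Delta1_{E^c}\|_2\le0.02\sqrt D$. Then (4) and (5) prove the claim.

*Data generated by the model.* The Kalman innovations $v_t$ are independent with laws $\mathrm N(0,s_tI)$, where $s_t\in[2,3]$. The disturbance-smoothing recursion for this model (Durbin and Koopman, 2012, Chapter 2) is $\delta_t=(v_t+\delta_{t+1})/s_t$. For fixed $t$, almost surely,
$$\delta_t\to\delta_t^\infty:=\sum_{j\ge t}\frac{v_j}{s_t\cdots s_j}\qquad(T\to\infty).$$
Each coordinate of $\delta_t^\infty$ has variance in $[1/3,1]$ and is independent of $v_{t-1}$. The covariance matrices of the Gaussian pairs $(\delta_{t-1}^\infty,\delta_t^\infty)$ are thus uniformly bounded and uniformly non-degenerate. Their cross-covariances decay geometrically.

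It follows that the events $E_t:=\{|\delta_{t-1}^\infty|<1,\ |\delta_t^\infty|>M\}$ have probabilities bounded away from zero. Along a sufficiently sparse sequence $(t_j)$, we also have $|\operatorname{cov}(1_{E_{t_i}},1_{E_{t_j}})|\le2^{-j}$ for $i<j$. By Chebyshev's inequality, some $E_t$ with $t\ge3$ occurs almost surely. For this $t$, the condition holds for all large $T$. ∎

### B.3. Proof of Proposition 3.3

Fix a unit vector $\theta$ and let $S_r:=\{x:\langle\theta,x_2-\mu_2\rangle>r\}$. Conditionally on $X\in S_r$,
$$X=\mu+r(\theta/3,\theta)+O_{\mathbb P}(1)\qquad(r\to\infty).$$
Put $\Gamma_s:=\max_{n\in[N]_0}\langle\theta,X_s-Z_s^n\rangle$. These variables are independent of $X$.

Relative to the reference, particle $n$ at time $1$ has log-weight $\frac{2r}3\langle\theta,X_1-Z_1^n\rangle+O_{\mathbb P}(1)$. With probability tending to one, all new particles at time $2$ therefore descend from the maximiser in $\Gamma_1$. Their relative log-weights are then at most $\frac r3(5\Gamma_2-2\Gamma_1)+O_{\mathbb P}(1)$. Hence
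$$\limsup_{r\to\infty}\mathbb P(X'\notin S_r\mid X\in S_r)\le p_N:=\mathbb P(5\Gamma_2\ge2\Gamma_1).$$
Since $\Gamma_s/\sqrt{2\log N}\to\sigma_s$ in probability and $2\sigma_1>5\sigma_2$, we have $p_N\to0$.

By stationarity, $\mathbb P(X[0]\in S_r,X[k]\notin S_r)\le k\,\mathbb P(X\in S_r,X'\notin S_r)$. Test $P_{\rm CSMC}^k$ on $1_{S_r}-\pi(S_r)$ and let $r\to\infty$. This gives $\|P_{\rm CSMC}^k\|\ge1-kp_N$, so $\tau(P_{\rm CSMC})\ge1/(2p_N)$. ∎

### B.4. Proofs of Proposition 3.4 and Corollary 3.5

We recall the limit law from FT's Section 4.2.1, in which the reference has index $0$. The pairs of vectors $(V_s^{1:N},W_s^{1:N})$ are Gaussian and independent over $s$, and $V_s^0=W_s^0=0$. In the one-dimensional model, let $b_s:=(\partial_sF_s,\partial_sF_{s+1})^{\mathsf T}$. Then $(V_s^n,W_s^n)$ has mean $\frac\ell2\pi(\partial_sb_s)$, and its covariance with $(V_s^m,W_s^m)$ is $\frac\ell2(1+1_{m=n})\pi(b_sb_s^{\mathsf T})$. The resampling log-weights at time $s$ are $V_s^n+W_{s-1}^{A_{s-1}^n}$. The backward log-weights contain the additional term $W_s^n$.

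By (2), $b_s$ equals its zero-data counterpart, which is centred under $\pi$, plus $\delta_{s+1}(-1,1)^{\mathsf T}$. We may therefore write
$$(V_s^n,W_s^n)=(\mathring V_s^n,\mathring W_s^n)+\sqrt{\ell/2}\,|\delta_{s+1}|\,(\zeta_s^n-\zeta_s^0)\,(1,-1).$$
Here $(\mathring V,\mathring W)$ has the zero-data law, and the $\zeta_s^n$ are independent standard Gaussians. Put $\kappa:=\sqrt{\ell/2}\,|\delta_t|$, $\zeta^n:=\zeta_{t-1}^n$ and $\zeta^*:=\max_n\zeta^n$.

We discard three events, each of probability at most $1/(N+1)$.

1. The variables $\mathring V_s^n,\mathring W_s^n$ have means and variances of size at most $C\ell$. For large $N$, we may assume that they are bounded by $\Lambda/8$ in absolute value for all $n$ and $t-2\le s\le t$.
2. An index $a$ with $\kappa\zeta^a<\kappa\zeta^*-4\Lambda$ then has resampling probability at most $(N+1)^{-7/2}$ at time $t-1$. We may assume that no new particle selects such an ancestor.
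3. Suppose also that $\kappa(\zeta^*-\zeta^0)>8\Lambda$. Then each new particle at time $t$ has resampling and backward probabilities at most $(N+1)^{-7/2}$. We may assume that none is selected, so that $K_t=0$ in both versions of the algorithm.

Let $b:=8\Lambda/\kappa$, so that $b^2\le\Lambda/2$. A Gaussian shift and Cauchy–Schwarz bound the remaining probability:
$$\mathbb P(\zeta^*-\zeta^0\le b)=\mathbb E\big[e^{b\zeta^0-b^2/2}1\{\zeta^0=\zeta^*\}\big]\le e^{b^2/2}(N+1)^{-1/2}\le(N+1)^{-1/4}.$$
This proves the proposition.

For the corollary, let $\delta_t:=\log t$ for $t\in\{4,16,64,\dots\}$ and $\delta_t:=0$ otherwise. Define the data by (1), with $\mu_t=\sum_{s\le t}\delta_s$. For $T=4^j+1$, these $\mu_t$ are the smoothing means. Apply the proposition at $t=4^j$ and let $j\to\infty$. ∎

## Appendix C: Details for Section 4

Assume H1–H3 and write $\sigma^2:=\ell/(2D)$. The Hessian of $\log\pi$ has norm at most $2L$. The Cramér–Rao inequality therefore gives $\lambda\le2L$, and H3 gives $2L\sigma^2\le1$.

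We use three published results.

- **(R1)** Let a kernel be reversible for an $m$-strongly log-concave density. Suppose that its rows are within total variation distance $1-a$ whenever their starting points are within distance $d$. Then its Dirichlet form is at least $ca^2\min(1,md^2)$ times the variance (Andrieu et al., 2024, Lemma 5, Corollary 16 and Lemma 27).
- **(R2)** If $mI\preceq-\nabla^2\log\nu\preceq m'I$, then $\operatorname{var}_\nu(g)\le(m'/m)\sum_t\mathbb E_\nu\operatorname{var}_\nu(g\mid X_{-t})$ (Ascolani, Lavenant and Zanella, 2024, Corollary 3.7).
- **(R3)** Under H2, let $X\sim\pi$ and $V\sim\mathrm N(X,sI)$. Then $\mathbb E\operatorname{var}(g(X)\mid V)\ge\frac{\lambda s}{1+\lambda s}\operatorname{var}_\pi(g)$. This is the spectral gap of the proximal sampler (Chen et al., 2022, Theorem 4).

### C.1. Single-site forms

Let $\mathbb E^\circ$ denote the following integral. Given $u$, average over independent $Z^0,\dots,Z^N\sim\mathrm N(u,\sigma^2I)$ and any auxiliary variables. Then integrate against $du/(N+1)$.

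For a positive function $p$, a function $h$ and a set $S\subseteq[N]_0$, write $p_n:=p(Z^n)$ and $h_n:=h(Z^n)$. Put
$$v_S(p,h):=\min_{b\in\mathbb R}\sum_{n\in S}p_n(h_n-b)^2=\frac{\sum_{m,n\in S}p_mp_n(h_m-h_n)^2}{2\sum_{n\in S}p_n},\tag{6}$$
with $v_\emptyset:=0$. Let $\eta:=e^{-8L\ell}$. Given the particles, let $S_*$ contain each $n$ with $|Z^n-u|^2\le2\ell$ independently with probability $\eta$. Define
$$\mathcal V(p,h):=\mathbb E^\circ v_{[N]_0}(p,h),\qquad\mathcal V_*(p,h):=\eta^{-1}\mathbb E^\circ v_{S_*}(p,h).$$
By (6), both are non-negative quadratic forms in $h$, and are concave and positively homogeneous in $p$. Averaging over $S_*$ for fixed $b$ gives the first inequality below, and taking $b=0$ gives the second:
$$\mathcal V_*(p,h)\le\mathcal V(p,h)\le\int ph^2.\tag{7}$$

**Lemma C.1.** *For $g\in L^2(\pi)$ and $X\sim\pi$,*
$$\sum_t\mathbb E\,\mathcal V_*\big(\pi(\cdot\mid X_{-t}),g(\cdot,X_{-t})\big)\ge c\lambda\sigma^2\operatorname{var}_\pi(g).$$

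*Proof.* First let $p$ be a density on $\mathbb R^D$ with $2LI\preceq-\nabla^2\log p\preceq6LI$. By (6) and exchangeability, $\mathcal V_*(p,\cdot)$ is the Dirichlet form of the following $p$-reversible kernel. From $x$, draw $U\sim\mathrm N(x,\sigma^2I)$, and stay at $x$ if $|U-x|^2>2\ell$. Otherwise draw $N$ particles around $U$ and thin them as in $S_*$. Select among $x$ and the survivors with probabilities proportional to $p$.

Let $|x-y|\le\sigma/4$, with $p(x)\ge p(y)$. Call a vector $\xi$ *good* if $\langle\nabla\log p(x),\xi\rangle\ge0$ and $|\xi|^2\le\ell$. By symmetry and Markov's inequality, a $\mathrm N(0,\sigma^2I)$ vector is good with probability at least $1/4$.

The laws of the centres drawn from $x$ and $y$ are within total variation distance $1/8$. So, with probability at least $1/8$, we can make the centres equal to a common $U$ such that $U-x$ is good. Both $x$ and $y$ are then within distance $\sqrt{2\ell}$ of $U$. Use the same particles and thinning for both chains.

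The number $M$ of survivors with $Z^n-U$ good is binomial with mean $\bar m\ge N\eta/4$. Each satisfies $|Z^n-x|^2\le4\ell$, and hence $p(Z^n)\ge\beta p(x)$ with $\beta:=e^{-12L\ell}$. The chains can therefore be made to select the same particle with conditional probability at least
$$\mathbb E\frac{\beta M}{1+\beta M}\ge\frac{\beta\bar m}{2+\beta\bar m}\ge\frac1{17}.$$
The first step uses size-biasing of the binomial law and Jensen's inequality. The second uses $\beta\bar m\ge Ne^{-20L\ell}/4\ge1/8$, from H3. Now (R1), with $a=1/136$, gives
$$\mathcal V_*(p,h)\ge cL\sigma^2\operatorname{var}_p(h).\tag{8}$$

For general $\pi$, take $V$ as in (R3) with $s=1/(4L)$. Let $\pi^V$ be the conditional density of $X$ given $V$. It satisfies $2LI\preceq-\nabla^2\log\pi^V\preceq6LI$, and so do its full conditionals. By homogeneity, the left-hand side of the lemma equals
$$\sum_t\int\mathcal V_*\big(\pi(\cdot,x_{-t}),g(\cdot,x_{-t})\big)\,dx_{-t}.$$
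This is concave in $\pi=\mathbb E\pi^V$. By (8) and (R2), it is at least $cL\sigma^2\,\mathbb E\operatorname{var}(g(X)\mid V)$. Finally apply (R3), noting that $\lambda s/(1+\lambda s)\ge\lambda/(6L)$. ∎

### C.2. A martingale along the backward pass

Let $P$ be any of the three kernels, and fix a centred $f\in L^2(\pi)$. With $X\sim\pi$, put
$$\mathcal G_t:=\sigma(Y_t,X'),\qquad H_t:=\mathbb E[f(X)\mid\mathcal G_t],\qquad d_t:=\mathbb E(H_t-H_{t-1})^2,$$
where $Y_t$ is empty for $t\le0$. Then $H_0=g(X')$, where $g:=P^*f$ and $P^*$ is the adjoint. Orthogonality of martingale increments gives
$$\sum_{t=1}^Td_t\le\|f\|_2^2-\|g\|_2^2.\tag{9}$$

Two observations drive the proof.

- Given $(Y_t,X'_{t+1:T})$, the backward pass generates $X'_{1:t}$ independently of $X$. So $H_t$ is a function of $(Y_t,X'_{t+1:T})$ alone.
- By Proposition 2.1, the law of $Y_{t-1}$ given $X'$ involves only $X'_{1:t-1}$. So, given $(Y_{t-1},X'_{-t})$, the state $X_t'$ has density $\pi(\cdot\mid X'_{-t})$.

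For a square-integrable variable $H=h(Y_{t-1},X')$, define
$$\mathcal D_t(H):=\mathcal V_*\big(\pi(\cdot\mid X'_{-t}),\,h(Y_{t-1},\cdot,X'_{-t})\big).$$
The second observation and (7) give $\mathbb E\mathcal D_t(H)\le\mathbb EH^2$.

Call a cloud *narrow* if the squared diameter of its particles is at most $32\ell$. Put $\chi_1:=1$ and, for $t\ge2$,
$$\chi_t:=\begin{cases}1&\text{for }P_{\rm EHMM},\\1\{\text{the cloud at time }t-1\text{ is narrow}\}&\text{for }P_{\rm LA},\\R_{t-1}(K_{t-1})&\text{for }P_{\rm CSMC}.\end{cases}$$

**Lemma C.2.** *We have $d_t\ge\mathbb E[\chi_t\mathcal D_t(H_{t-1})]$.*

*Proof.* Freeze $(Y_{t-1},X'_{t+1:T})$ and write $H_{t-1}=h(X_t')$. By the first observation, $H_t$ is then a function of $(U_t,Z_t,A_{t-1})$, and does not depend on $K_t$. Under $\mathbb E^\circ$, given $u$, let $A^0,\dots,A^N$ be independent draws from $R:=R_{t-1}$, independent of the particles.

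*RW-EHMM, or $t=1$.* Condition also on $X'_{1:t-1}$ and put $p:=\pi(\cdot\mid X'_{-t})$. By Proposition 2.1, the conditional mean of $(H_t-H_{t-1})^2$ is
$$\mathbb E^\circ\sum_kp_k(h_k-H_t)^2\ge\mathcal V(p,h)\ge\mathcal V_*(p,h).$$

*Look-ahead.* With the same conditioning, the conditional mean is
$$\mathbb E^\circ\sum_k\omega_kp_k(h_k-H_t)^2,\qquad\omega_k:=\frac{B_{t-1}(A^k\mid Z^k)}{B_{t-1}(A^k\mid u)}.$$
By H1, the oscillation over $a$ of $F_t(Z_{t-1}^a,z)-F_t(Z_{t-1}^a,u)$ is at most $L|z-u|$ times the diameter of $Z_{t-1}$. If $\chi_t=1$ and $|Z^k-u|^2\le2\ell$, it follows that $\omega_k\le e^{8L\ell}=1/\eta$.

Put each such $k$ into a set $S$ independently with probability $\eta\omega_k$. The displayed mean is then at least $\eta^{-1}\mathbb E^\circ v_S(p,h)$. Given $u$ and the particles, the $\omega_k$ are independent with mean one. Hence $S$ has the same conditional law as $S_*$, and the lower bound equals $\mathcal V_*(p,h)$.

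*i-RW-CSMC.* Condition only on the frozen variables. The pair $(K_{t-1},X_t')$ then has a law of the form $\rho(a)p^a(x)$, where $p^a$ is the full conditional density with $x_{t-1}=Z_{t-1}^a$. The pair $(A_{t-1}^{K_t},X_t')$ has the same law, because both indices have distribution $B_{t-1}(\cdot\mid X'_t)$ given $X_t'$. With $S_a:=\{k:A^k=a\}$, the conditional mean is therefore
$$\sum_a\frac{\rho(a)}{R(a)}\,\mathbb E^\circ\sum_{k\in S_a}p^a(Z^k)(h_k-H_t)^2\ \ge\ \sum_a\frac{\rho(a)}{R(a)}\,\mathbb E^\circ v_{S_a}(p^a,h).$$
Enlarge the denominator in (6) to the sum over all particles. Each pair of distinct indices lies in $S_a$ with probability $R(a)^2$, so $\mathbb E^\circ v_{S_a}(p^a,h)\ge R(a)^2\,\mathcal V(p^a,h)$. The conditional mean is thus at least $\sum_a\rho(a)R(a)\mathcal V_*(p^a,h)$, which is the conditional mean of $\chi_t\mathcal D_t(H_{t-1})$. ∎

### C.3. The weight of the selected particle

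**Lemma C.3.** *We have $\mathbb E[\chi_t\mid\mathcal G_{t-3}]\ge\varepsilon$, where $\varepsilon=1/2$ for $P_{\rm EHMM}$ and $P_{\rm LA}$, and $\varepsilon=e^{-48L\ell}/(2N+2)$ for $P_{\rm CSMC}$. In the benchmark model, the last value can be replaced by $c/N$.*

*Proof.* We use the forward construction of Proposition 2.1, given $X'=x$. A cloud is narrow if all its particles lie within $4\sigma\sqrt D$ of the centre. By a Chernoff bound and $N\le e^{D/20}$, this fails with probability at most
$$(N+1)\,2^{D/2}e^{-4D}\le\frac1{4(N+1)}.\tag{10}$$
This settles the look-ahead case. The RW-EHMM case and the case $t=1$ are trivial.

For i-RW-CSMC, put $s:=t-1$ and $\gamma:=\nabla_{x_s}F_s(x_{s-1},x_s)$. If $s=1$, omit the ancestors in what follows. Define $r(a,n)$ by
$$F_s(Z_{s-1}^a,Z_s^n)=F_s(Z_{s-1}^a,x_s)+\langle\gamma,Z_s^n-x_s\rangle+r(a,n).$$
Then $r(a,K_s)=0$, so $\bar r:=\max_{a,n}r(a,n)\ge0$. Consequently,
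$$\chi_t\ge e^{-\bar r}\frac{e^{\Theta_{K_s}}}{\sum_ne^{\Theta_n}},\qquad\Theta_n:=F_s\big(Z_{s-1}^{A_{s-1}^n},x_s\big)+\langle\gamma,Z_s^n-U_s\rangle.$$

Given $(Y_{s-1},X',K_s)$, the $\Theta_n$ are independent, and those with $n\ne K_s$ are identically distributed. The variable $\Theta_{K_s}$ is stochastically larger than these. Indeed, its second summand has the same law, while the law of its first summand is tilted by the exponential of that summand. The fraction above therefore has conditional mean at least $1/(N+1)$. For every $b\ge0$, it follows that
$$\mathbb E[\chi_t\mid\mathcal G_{t-3}]\ge e^{-b}\Big(\frac1{N+1}-\mathbb P(\bar r>b\mid\mathcal G_{t-3})\Big).\tag{11}$$
By H1,
$$r(a,n)\le L|Z_{s-1}^a-x_{s-1}|\,|Z_s^n-x_s|+\tfrac L2|Z_s^n-x_s|^2.$$
This is at most $48L\ell$ if the clouds at times $s-1$ and $s$ are narrow. Together with (10), this proves the general bound.

In the benchmark model,
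$$r(a,n)=\langle Z_{s-1}^a-x_{s-1},Z_s^n-x_s\rangle-|Z_s^n-x_s|^2.$$
This is non-positive if $a=K_{s-1}$ or $n=K_s$. Otherwise it equals $2\sigma^2(\langle\xi,\xi'\rangle-|\xi'|^2)$ for independent standard Gaussian vectors $\xi,\xi'$. Since $\mathbb Ee^{\langle\xi,\xi'\rangle-|\xi'|^2}=2^{-D/2}$,
$$\mathbb P(\bar r>0\mid\mathcal G_{t-3})\le N^22^{-D/2}.$$
If $D\ge8$, this is at most $1/(2N+2)$ by H3, and we take $b=0$ in (11). If $D\le7$, then H3 forces $N=1$ and $48L\ell\le2$, so the general bound suffices. ∎

### C.4. Proof of Propositions 4.1 and 4.2

We have $H_0=\mathbb E[H_{t-3}\mid X']$, and the law of $Y_{t-3}$ given $X'$ does not involve $X_t'$. Jensen's inequality for the quadratic form $\mathcal V_*$ therefore gives $\mathbb E\mathcal D_t(H_0)\le\mathbb E\mathcal D_t(H_{t-3})$. The variable $\mathcal D_t(H_{t-3})$ is $\mathcal G_{t-3}$-measurable and $\chi_t\le1$. Lemmas C.3 and C.2 then yield
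$$\begin{aligned}\varepsilon\,\mathbb E\mathcal D_t(H_0)&\le\mathbb E[\chi_t\mathcal D_t(H_{t-3})]\\&\le2\,\mathbb E[\chi_t\mathcal D_t(H_{t-1})]+2\,\mathbb E(H_{t-1}-H_{t-3})^2\\&\le2(d_t+d_{t-1}+d_{t-2}).\end{aligned}$$
Sum over $t$ and apply Lemma C.1 and (9):
$$c\,\varepsilon\lambda\sigma^2\|g\|_2^2\le6\big(\|f\|_2^2-\|g\|_2^2\big).$$
Hence $\|P\|=\|P^*\|\le(1+c\varepsilon\lambda\sigma^2)^{-1/2}$. Since $\varepsilon\lambda\sigma^2\le1$, this gives $\operatorname{gap}(P)\ge c\varepsilon\lambda\ell/D$. Inserting the values of $\varepsilon$ from Lemma C.3 completes the proof. ∎
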